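\documentclass{article}
\usepackage{amsmath,amssymb,times}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\H{\mathcal{H}}
\def\ip#1#2{\langle #1,#2\rangle}

\begin{document}

\title{Minimax Evaluation of Longitudinal Surrogate Markers from Duplicate Error-Prone Readings with Censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A longitudinal surrogate marker is seen only through error-prone readings, so a marker that accounts for all of a treatment effect can appear to account for little of it. Joint models correct for this by specifying the trajectory, the hazard and the error distribution. We study the proportion of the treatment effect on a censored outcome that is explained by the true trajectory, without a model for any of the three. We consider a randomized trial of $n$ patients in discrete time. We assume positivity, and that the marker is read in two conditionally independent series with a common, unknown, nondifferential error mechanism. We construct a closed-form kernel estimator of the residual treatment effect whose risk is at most a constant times $\inf_{b\ge1}\{\eta(b)+bn^{-1/4}\}$. Here $\eta(b)$ measures how well survival and inverse at-risk probabilities given the true marker are reproduced by conditional means of functions of the readings with kernel norm at most $b$. The estimator does not use $\eta$, and the constant does not depend on the number of visits. For nondegenerate kernels we prove that this rate is minimax for every $\eta$, over all trajectory laws and mechanisms consistent with $\eta$. In particular, even when $\eta=0$, telling a perfect surrogate from a poor one takes of order $\Delta^{-4}$ patients in the worst case, where $\Delta$ is the treatment effect. We also give conditions for root-$n$ convergence and asymptotically normal inference.
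\end{abstract}

\section{Introduction}

A trial can end sooner if a marker that responds early to treatment can stand in for the clinical outcome \citep{prentice}. A common way to judge such a marker is the proportion of the treatment effect explained (PTE), which compares the total effect with the residual effect left after the marker is given the same distribution in both arms \citep{freedman,wang}. Model-free versions of the PTE are available for censored outcomes \citep{parast17} and for repeatedly measured markers \citep{ap21}. \citet{ap24} handle both features at once, letting the hazard depend arbitrarily on the marker history, and \citet{santos} consider longitudinal outcomes.

These definitions condition on the marker as it was recorded. The scientific question usually concerns the underlying quantity, such as a patient's glucose level or CD4 count, of which each recorded value is a noisy reading. Conditioning on a reading leaves part of the marker's effect in the residual effect. This problem motivated joint models \citep{tsiatis,dafni,taylor}, which evaluate the true trajectory at the price of parametric assumptions on the trajectory, the hazard and the errors. In their diabetes example, \citet{ap24} report a joint-model PTE next to their own and point out that the two estimate different quantities. It is natural to ask whether the model-free PTE can be estimated for the true trajectory, and how accurately.

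Several lines of work bear on this question. \citet{parast22} correct the PTE of a single marker for additive error. Replicate measurements allow nonparametric deconvolution of additive errors \citep{schennach,delaigle} and serve as instruments in Cox regression \citep{huang}. General error mechanisms can be identified under injectivity conditions \citep{hu}. Functions of a reading that are unbiased for a function of the true value go back to \citet{stefanski}. They reappear as bridge functions in proximal inference \citep{miao}, which has been applied to hidden mediators \citep{ghassami} and to dependent censoring \citep{ying}. That theory assumes an exact bridge function, together with either completeness or a solution of an adjoint equation \citep{kallus,bennett}. We know of no minimax theory for the PTE of a mismeasured marker, even at a single timepoint.

In this paper we determine the minimax rate for the residual effect of \citet{ap24}, defined for the true trajectory. The setting is a randomized trial in discrete time with duplicate, conditionally independent, nondifferential readings, under positivity. The hazards of the event and of censoring may depend on the whole true history. Theorem~\ref{thm:upper} bounds the risk of an explicit estimator at every such distribution, in terms of an approximation function $\eta$. It needs no exact bridge function, completeness or adjoint equation, and its constant is free of the number of visits. Theorem~\ref{thm:lower} gives a matching lower bound for every $\eta$ when the kernels are nondegenerate. One estimator is therefore rate-optimal over all of these classes at once. Theorem~\ref{thm:rootn} gives additional conditions for root-$n$ inference.

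\section{Definitions and Estimating Functions}

\subsection{Setting and Definitions}

We observe $n$ independent, identically distributed patients. Treatment $G\in\{0,1\}$ is randomized with probability $1/2$. Time runs over $k=1,\ldots,t$, and the marker is followed up to a landmark $t_0$, where $1\le t_0<t$. The true marker values $S_0,\ldots,S_{t_0}$ lie in arbitrary standard Borel spaces, and $S_0$ may include baseline covariates. Write $\bar S_k=(S_0,\ldots,S_{\min(k,t_0)})$, and use the same convention for other histories.

Within each step, censoring comes first, then the event, then the marker. Let $A_k$ indicate being uncensored through $k$, let $Y_k=I(T>k)$ for the event time $T$, and let $Z_k=A_kY_k$ indicate being at risk, with $Z_0=1$. The value $S_k$ need exist only when $Z_k=1$.

We use three populations, indexed by $h\in\{0,1,*\}$: the two arms and the pooled trial. Expectations in population $h$ are $\E_h(\cdot)=\E(\omega_h\,\cdot)$, where $\omega_g=2I(G=g)$ and $\omega_*=1$. Let $F_h$ be the law of a trajectory obtained by chaining the distributions of $S_k$ given $\bar S_{k-1}$ and $Z_k=1$ in population $h$. Define
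\[
\mu_{gk}=\P_g(Y_k=1\mid Z_{k-1}A_k=1,\bar S_{k-1}),\qquad
p_{hk}=\prod_{j=1}^k\P_h(Z_j=1\mid Z_{j-1}=1,\bar S_{j-1}).
\]
By the chain rule, for bounded $\varphi$,
\begin{equation}\label{chain}
\E_h\{Z_k\,\varphi(\bar S_k)\}=\int p_{hk}\,\varphi\,dF_h .
\end{equation}
Put $V_{gk}=\prod_{j\le k}\mu_{gj}$ and $U_{hk}=1/p_{hk}$, both equal to one at $k=0$, and let
\[
\theta_{gh}=\int V_{gt}\,dF_h\qquad (h=g\text{ or }h=*).
\]
The treatment effect, the residual treatment effect and the PTE are
\[
\Delta=\theta_{11}-\theta_{00},\qquad \Delta_S=\theta_{1*}-\theta_{0*},\qquad R_S=1-\Delta_S/\Delta .
\]
These are the estimands of \citet{ap24}, including their pooled reference distribution, with the true marker in place of the recorded one. If censoring is independent given the true marker history, then $\theta_{gg}$ is the probability of surviving past $t$ under treatment $g$. That condition is needed only for this interpretation.

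\subsection{A simplified case with one reading}\label{sec:one}

Take $t=2$ and $t_0=1$, with no censoring and no events at time 1. Let $S_1=B\in\{-1,1\}$ have mean $1/2-g$ in arm $g$. In both arms, let the event occur at time 2 with probability $1/8+eB$, where $0<e\le1/8$. Then $\Delta=e$ and $R_S=1$.

Suppose that the reading $\tilde B$ equals $B$ with probability $3/4$, independently of everything else. Bayes' rule gives
\begin{equation}\label{atten}
\E(B\mid\tilde B,G=g)=\tfrac25(\tilde B+1-2g).
\end{equation}
At either value of the reading, the risks in the two arms differ by $4e/5$. The PTE computed from the readings is therefore $1/5$. The same data would arise if $\tilde B$ were the true marker, read without error. Thus one reading per visit does not identify $R_S$ when the error mechanism is unknown.

\subsection{Duplicate readings with censoring and many timepoints}

Suppose now that two readings, $W_k$ and $W_k'$, are recorded at each $k=0,\ldots,t_0$ with $Z_k=1$. The observed data $O$ consist of $G$, the indicators $Z_{k-1}A_k$ and $Z_k$, and these readings.

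\begin{assumption}[Duplicate readings]\label{a:dup}
There are conditional distributions $Q_j(\cdot\mid\bar s_j)$, common to both arms, such that the following holds for $k=1,\ldots,t$. Given $G$, $\bar S_{k-1}$ and $Z_{k-1}=1$, the three objects $\bar W_{k-1}$, $\bar W'_{k-1}$ and $(A_k,Z_k)$ are independent, and for each $j<k$ both $\bar W_j$ and $\bar W_j'$ have distribution $Q_j(\cdot\mid\bar S_j)$.
\end{assumption}

\begin{assumption}[Positivity]\label{a:pos}
For a known $L\ge1$, we have $dF_*/dF_g\le L$ for $g=0,1$, and $\P(Z_k=1\mid G,Z_{k-1}=1,\bar S_{k-1})\ge e^{-L/t}$ for all $k$.
\end{assumption}

The mechanism $Q$ is unknown. Errors may be biased, heteroscedastic, nonadditive and serially dependent within a series. The first part of Assumption~\ref{a:pos} is an overlap condition on true trajectories. The second bounds the rate at which patients leave the risk set. Because $Q$ does not depend on $G$, the independence in Assumption~\ref{a:dup} also holds in the pooled population. So does the bound $e^{-L/t}$.

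We need to learn five sequences of functions of the true marker: $V_0,V_1,U_0,U_1$ and $U_*$. We call these the \emph{targets}. Table~\ref{tab} attaches to each target $X$ a population $h$, a horizon $\tau$ and observed indicators $\alpha_k,\beta_k$. It also lists the functions $\tilde\alpha_k,\tilde\beta_k$ for which $\E_h\{\alpha_k\varphi(\bar S_{k-1})\}=\int\tilde\alpha_k\varphi\,dF_h$, and likewise for $\beta_k$. In each case
\begin{equation}\label{rec}
\tilde\alpha_kX_k=\tilde\beta_kX_{k-1},\qquad X_0=1 .
\end{equation}

\begin{table}[h]
\centering
\caption{The targets and their associated quantities.}\label{tab}
\begin{tabular}{|c|c|c|c|c|}\hline
Target $X$ & Population & Horizon $\tau$ & $(\alpha_k,\beta_k)$ & $(\tilde\alpha_k,\tilde\beta_k)$\\ \hline
$V_g$ & $g$ & $t$ & $(Z_{k-1}A_k,\ Z_k)$ & $(p_{gk}/\mu_{gk},\ p_{gk})$\\ \hline
$U_h$ & $h$ & $t_0$ & $(Z_k,\ Z_{k-1})$ & $(p_{hk},\ p_{h,k-1})$\\ \hline
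\end{tabular}
\end{table}

For each $k$, choose a measurable kernel $K_k$ on reading histories $\bar w_{k-1}$, bounded by one, with separable reproducing kernel Hilbert space $\H_k$. For a target with horizon $\tau$, let $\H$ be the space of sequences $f=(f_1,\ldots,f_\tau)$ with $f_k\in\H_k$ and $\|f\|^2=t^{-1}\sum_k\|f_k\|^2$. Define $\Phi_k\in\H$ by $\Phi_0=0$ and
\[
\ip f{\Phi_k}=t^{-1}\sum_{j\le k}f_j(\bar W_{j-1}),
\]
and define $\Phi_k'$ in the same way from the second series. Given the true marker, both $\ip f{\Phi_k}$ and $\ip f{\Phi_k'}$ have mean
\[
I_k(f)=t^{-1}\sum_{j\le k}Qf_j,\qquad Qf_j=\int f_j\,dQ_{j-1}(\cdot\mid\bar s_{j-1}).
\]
We approximate $X_k$ by $1+I_k(f)$. The quality of approximation available under a distribution $P$ is
\[
\eta_P(b)=\max_X\inf_{\|f\|\le b}d_X(f),\qquad
d_X(f)^2=t^{-1}\sum_{k\le\tau}\int\{t(X_k-X_{k-1})-Qf_k\}^2\,dF_h .
\]
An exact bridge function corresponds to $d_X(f)=0$. We do not assume that one exists.

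Let $\nu_k=e^{-(L+1)k/t}$. Our estimating function for $X$ takes values in $\H$:
\begin{equation}\label{psi}
\psi(O;f)=\omega_h\sum_{k\le\tau}\nu_k\,\Phi_k'\,\big\{\alpha_k(1+\ip f{\Phi_k})-\beta_k(1+\ip f{\Phi_{k-1}})\big\}.
\end{equation}
It imposes \eqref{rec} on the first series, with the cumulative features of the second series as instruments. Each term vanishes unless $Z_{k-1}=1$, so $\psi$ is observed. Write $\E\psi(O;f)=Mf-y$, where $M$ is a linear operator. For a sequence $D=(D_k)$ of functions of the true marker, put
\[
|D|_X^2=\int\Big(D_\tau^2+t^{-1}\sum_{k\le\tau}D_k^2\Big)dF_h .
\]

\begin{prop}\label{prop:energy}
Under Assumptions \ref{a:dup} and \ref{a:pos}, for every target and all $f,f'\in\H$,
\[
\ip f{Mf}\ge\tfrac14e^{-2L-1}|I(f)|_X^2,\qquad
|\ip{f'}{Mf-y}|\le(1+L)\,|I(f')|_X\,d_X(f),
\]
and $|1+I(f)-X|_X\le\sqrt2\,d_X(f)$.
\end{prop}

The proof is in Appendix~\ref{app:energy}. The first inequality takes the place of a completeness assumption. It shows that the instruments detect any error in $f$ that matters for the true marker, whatever the mechanism and however many visits there are. A similar positivity property underlies temporal-difference learning \citep{tvr}.

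\section{Robust Estimation and Inference}

\subsection{Estimation}

Write $\hat\psi(f)=\hat Mf-\hat y$ for the sample mean of \eqref{psi}. For each target, set
\begin{equation}\label{est}
\hat f=(\hat M+\hat\epsilon)^{-1}\hat y,\qquad
\hat\epsilon=n^{-1/2}+2\max\Big\{0,\,-\inf_{\|f\|=1}\ip f{\hat Mf}\Big\}.
\end{equation}
Adding the ridge to the operator itself, and not to $\hat M^*\hat M$, is the regularization of \citet{lavrentiev}. The second term of $\hat\epsilon$ restores positivity in the sample, in the spirit of \citet{fuller}. Since $\hat M$ has finite rank, \eqref{est} requires one finite eigenvalue problem and one finite linear system. The only inputs are the kernels and $L$.

Call the solutions $\hat v_g$ for $V_g$ and $\hat u_h$ for $U_h$. Let $\hat\Gamma_h(u,v)$ be the sample mean of
\[
\Gamma_h(O;u,v)=\omega_hZ_{t_0}\,(1+\ip u{\Phi'_{t_0}})\,(1+\ip v{\Phi_t}).
\]
The first bracket reweights for patients who left before the landmark, and the second predicts survival. The two brackets use different series, so their errors are conditionally independent. We estimate $\theta_{gh}$ by $\hat\theta_{gh}=\hat\Gamma_h(\hat u_h,\hat v_g)$, and obtain $\hat\Delta$, $\hat\Delta_S$ and $\hat R_S$ by substitution.

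\subsection{The minimax rate}

For a function $\eta:[1,\infty)\to[0,\infty)$, define
\[
r_n(\eta)=\min\Big[1,\ \inf_{b\ge1}\{\eta(b)+bn^{-1/4}\}\Big].
\]
Throughout, $C_L$ denotes a constant that depends only on $L$.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{a:dup} and \ref{a:pos}, for all $n$, $t$ and $t_0$,
\[
\E|\hat\Delta-\Delta|+\E|\hat\Delta_S-\Delta_S|+\sum_{g=0}^1\E\|1+I_t(\hat v_g)-V_{gt}\|_{L^2(F_g)}\le C_L\,r_n(\eta_P).
\]
If $\Delta\ne0$, then $\E\min(|\hat R_S-R_S|,1)\le C_L(1+|1-R_S|)\,r_n(\eta_P)/|\Delta|$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The estimator is consistent whenever $\eta_P(b)\to0$. The bound is of order $n^{-1/4}$ if exact bridge functions exist, $n^{-s/(4+4s)}$ if $\eta_P(b)=O(b^{-s})$, and $(\log n)^{-s}$ if $\eta_P(b)=O\{(\log b)^{-s}\}$. No choice of smoothing parameter is needed to move between these cases.

The third term in the theorem concerns use of the surrogate in a later study. The index $1+\ip{\hat v_g}{\Phi_t}$ needs only one completed series of readings. In a population with the same mechanism and trajectory law $F$, its mean differs from $\int V_{gt}\,dF$ by at most $\|dF/dF_g\|_{L^2(F_g)}$ times the norm in the theorem. This holds for all $F\ll F_g$ at once.

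Let $\mathcal P(L,\eta)$ be the class of distributions, with any marker spaces and any mechanism, that satisfy Assumptions \ref{a:dup} and \ref{a:pos} and have $\eta_P(b)\le\eta(b)$ for all $b\ge1$. The lower bound needs the kernels to separate a few readings.

\begin{assumption}[Nondegenerate kernels]\label{a:ker}
There are four reading sequences, differing only at time 1, on which the Gram matrix of every $K_k$, $k\ge2$, has smallest eigenvalue at least $\lambda>0$.
\end{assumption}

Gaussian kernels with a fixed bandwidth satisfy this with $\lambda$ free of $t$.

\begin{theorem}\label{thm:lower}
Suppose that Assumption \ref{a:ker} holds and $L\ge5$, and let $m\ge2$ conditionally independent series be observed. There is $c>0$, depending only on $\lambda$ and $m$, with the following property. For all $\eta$, $n$, $t$ and $t_0$, the class $\mathcal P(L,\eta)$ contains distributions $P$ and $P'$ such that
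\begin{enumerate}
\item[(i)] they have the same mechanism and the same $\Delta$, and the laws of the observed sample are within total variation distance $1/2$;
\item[(ii)] $R_S=1$ under $P$, while $\Delta_S\ge c\,r_n(\eta)$ under $P'$.
\end{enumerate}
The pair can be chosen so that $\Delta\ge c$ and $R_S\in[0,1]$ under both. Alternatively, it can be chosen so that $R_S=1/5$ under $P'$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For any estimator, the sum of the risks at two distributions is at least the gap in the estimand times one minus their total variation distance. With Theorem~\ref{thm:upper}, and under the conditions of Theorem~\ref{thm:lower}, this gives
\[
\frac c4\,r_n(\eta)\ \le\ \inf_{\check\Delta_S}\ \sup_{P\in\mathcal P(L,\eta)}\E|\check\Delta_S-\Delta_S|\ \le\ C_L\,r_n(\eta).
\]
The same rate holds for $R_S$ under the loss $\min(|\cdot|,1)$, on the subclass where $\Delta\ge c$ and $R_S\in[0,1]$. Neither knowledge of the mechanism nor any fixed number of further replicates improves the worst-case order.

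The case $\eta=0$ shows what measurement error costs. There are trials with $\Delta$ of order $n^{-1/4}$ in which no test reliably separates $R_S=1$ from $R_S=1/5$. Conversely, Theorem~\ref{thm:upper} separates these values once $n$ is a large multiple of $\Delta^{-4}$. An uncensored trial detects the treatment effect itself with of order $\Delta^{-2}$ patients.

\subsection{Asymptotic distribution and inference}

Faster convergence is possible at particular distributions. For $h=g$ or $h=*$, define $\ell^U_{gh}$ and $\ell^V_{gh}$ in the spaces of $U_h$ and $V_g$ by
\[
\ip{\ell^U_{gh}}f=\int p_{ht_0}V_{gt}\,I_{t_0}(f)\,dF_h,\qquad
\ip{\ell^V_{gh}}f=\int I_t(f)\,dF_h .
\]
Below, the superscripts $U$ and $V$ refer to the targets $U_h$ and $V_g$.

\begin{assumption}[Exact representation]\label{a:exact}
Each target has an $f_X$ with $d_X(f_X)=0$ and $\|f_X\|\le b$, where $b\ge1$. Each of the vectors $\ell$ above equals $M^*q$, for the operator $M$ of the corresponding target and some $q$ with $\|q\|\le\bar q$.
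\end{assumption}

The second part is the usual adjoint condition for root-$n$ estimation in instrumental variable problems \citep{severini,bennett}. Write $u_h$ and $v_g$ for the solutions $f_X$. Let $\hat\ell^U$ and $\hat\ell^V$ be the gradients of $\hat\Gamma_h$ at $(\hat u_h,\hat v_g)$, and put $\hat q=(\hat M^*+\hat\epsilon+n^{-1/4})^{-1}\hat\ell$ for each. The one-step estimator is
\[
\tilde\theta_{gh}=\hat\theta_{gh}-\ip{\hat q^U}{\hat\psi^U(\hat u_h)}-\ip{\hat q^V}{\hat\psi^V(\hat v_g)} .
\]

\begin{theorem}\label{thm:rootn}
Suppose that Assumptions \ref{a:dup}, \ref{a:pos} and \ref{a:exact} hold.
\begin{enumerate}
\item[(i)] $\E|\hat\theta_{gh}-\theta_{gh}|\le C_L\,b(b+\bar q)\,n^{-1/2}$.
\item[(ii)] Fix $P$ and $t$, and suppose also that each $f_X$ is unique. Then
\[
\tilde\theta_{gh}-\theta_{gh}=n^{-1}\sum_{i=1}^n\phi_{gh}(O_i)+o_p(n^{-1/2}),
\]
where $\phi_{gh}$ has mean zero and is given by
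\[
\phi_{gh}(O)=\Gamma_h(O;u_h,v_g)-\theta_{gh}-\ip{q^U}{\psi^U(O;u_h)}-\ip{q^V}{\psi^V(O;v_g)} .
\]
The sample covariance of the estimated $\phi_{gh}$ is consistent.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rootn}. Under the conditions of (ii), if $\Delta\neq0$, the delta method shows that the one-step estimator of $R_S$ is asymptotically normal with influence function
\[
\Delta^{-1}\{(1-R_S)(\phi_{11}-\phi_{00})-(\phi_{1*}-\phi_{0*})\}.
\]
Wald intervals follow when its variance is positive.

\section{Examples: Additive Error and Finitely Many States}

We now relate $\eta_P$ to familiar conditions. Let the readings be Euclidean, and let $K_k(w,w')=\int e^{i\xi^\top(w-w')}\varsigma_k(\xi)\,d\xi$ for a continuous, positive, symmetric probability density $\varsigma_k$. Gaussian and Mat\'ern kernels have this form. We call the error \emph{additive} if $W_k=S_k+\varepsilon_k$ with the error sequence independent of the marker. In that case, $\chi_k$ denotes the unknown characteristic function of $\bar\varepsilon_{k-1}$.

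\begin{prop}\label{prop:ex}
Suppose that Assumptions \ref{a:dup} and \ref{a:pos} hold, and fix $P$ and $t$.
\begin{enumerate}
\item[(a)] If the error is additive and each $\chi_k$ is nonzero on a dense set, then $\eta_P(b)\to0$.
\item[(b)] Let the error be additive with $\chi_k$ nowhere zero. Suppose that every increment $t(X_k-X_{k-1})$ can be written as $\int e^{i\xi^\top s}\gamma(\xi)\,d\xi$ with $\int|\gamma|^2/(|\chi_k|^2\varsigma_k)\le b^2$. Then $\eta_P(b)=0$.
\item[(c)] Suppose that the true trajectory takes finitely many values and that, for each $j$, the distributions $Q_j(\cdot\mid\bar s_j)$ are linearly independent. Then Assumption \ref{a:exact} holds for some $b$ and $\bar q$.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:ex}. In case (a), the estimator is consistent with no smoothness condition on the hazards or the trajectory law. Case (b) gives a bound of order $n^{-1/4}$. For Laplace errors and Mat\'ern kernels, it asks only for finitely many square-integrable derivatives. Case (c) gives the rate $n^{-1/2}$ for a misclassified disease state with arbitrary non-Markov dynamics.

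Suppose instead that errors and kernels are Gaussian and that the increments extend to compactly supported functions of H\"older smoothness $s$. Appendix~\ref{app:ex} shows that the bound is then of order $(\log n)^{-s/2}$. This is the order found by \citet{fan} for regression with a known Gaussian error distribution.

\section{Discussion}

We have shown that duplicate readings allow the model-free PTE to be estimated for the true trajectory whenever $\eta_P(b)\to0$, and we have found the minimax rate. The practical implication concerns design. A single series of readings cannot separate a weak marker from a poorly measured one, so a trial intended to validate a surrogate has good reason to collect two.

Assumption~\ref{a:dup} determines what ``true'' means, since any source of variation shared by the two series counts as part of the marker. Splitting a specimen removes assay error, while sampling on separate days can also remove short-term biological variation. The assumption fails if the readings themselves trigger the diagnosis, dropout or a change in care. As with other single-trial measures, a large $R_S$ does not ensure that a different treatment will act through the marker.

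The optimality statement is a worst case over $\mathcal P(L,\eta)$, and particular mechanisms may permit faster rates. The constant $C_L$ grows exponentially in $L$. We do not claim that the one-step estimator is semiparametrically efficient, and we have not studied its finite-sample behavior numerically. Nonrandomized treatment, and the gain from a number of replicates that grows with $n$, remain to be studied.

\appendix
\section*{APPENDIX}

\section{Estimating Functions: Proof of Proposition \ref{prop:energy}}\label{app:energy}

Fix a target and drop the population subscripts. For sequences with $D_0=e_0=0$, define
\[
\mathcal B(D,e)=\int\sum_{k\le\tau}\nu_kD_k(\tilde\alpha_ke_k-\tilde\beta_ke_{k-1})\,dF .
\]
In the $k$th term of \eqref{psi}, condition on $\bar S_{k-1}$ and $Z_{k-1}=1$. By Assumption~\ref{a:dup}, the two series and the indicators are then independent. Using \eqref{chain} and \eqref{rec}, we obtain
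\[
\ip{f'}{Mf}=\mathcal B\{I(f'),I(f)\},\qquad \ip{f'}{Mf-y}=\mathcal B\{I(f'),1+I(f)-X\}.
\]

For the first inequality, let $D=I(f)$, $E_k=D_k/X_k$ and $w_k=\nu_k\tilde\alpha_kX_k^2$. By \eqref{rec},
\[
\mathcal B(D,D)=\int\sum_{k\le\tau}w_kE_k(E_k-E_{k-1})\,dF .
\]
For $X=V$, the quantity $\tilde\alpha_kX_k^2=p_kV_kV_{k-1}$ is nonincreasing in $k$. For $X=U$, it equals $1/p_k$, which grows by a factor of at most $e^{L/t}$ at each step. In both cases $w_{k+1}\le e^{-1/t}w_k$, so $w_k-w_{k+1}\ge w_k/(2t)$. Since $E_k(E_k-E_{k-1})\ge(E_k^2-E_{k-1}^2)/2$, summation by parts gives
\[
\mathcal B(D,D)\ge\frac12\int\Big(w_\tau E_\tau^2+\frac1{2t}\sum_{k<\tau}w_kE_k^2\Big)dF .
\]
Also $w_kE_k^2=\nu_k\tilde\alpha_kD_k^2\ge e^{-2L-1}D_k^2$, because $\tilde\alpha_k\ge p_k\ge e^{-L}$. The first inequality follows.

For the other two, let $e=1+I(f)-X$ and $\bar e^2=t\sum_k(e_k-e_{k-1})^2$. Then $\int\bar e^2dF=d_X(f)^2$, and the Cauchy--Schwarz inequality gives $\max_k|e_k|\le\bar e$. This proves the third inequality. For both kinds of target, $|\tilde\alpha_k-\tilde\beta_k|\le p_{k-1}-p_k\le L/t$. Hence, for any $D$,
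\[
\sum_k|D_k|\,|\tilde\alpha_ke_k-\tilde\beta_ke_{k-1}|
\le\sum_k|D_k|\Big(|e_k-e_{k-1}|+\frac Lt\,\bar e\Big)
\le(1+L)\Big(t^{-1}\sum_kD_k^2\Big)^{1/2}\bar e .
\]
Integrating and applying the Cauchy--Schwarz inequality proves the second inequality.

\section{Risk Bound: Proof of Theorem \ref{thm:upper}}\label{app:upper}

\subsection{Sampling error}

We have $\|\Phi_k\|,\|\Phi_k'\|\le1$. The increments $\Phi_k-\Phi_{k-1}$ are mutually orthogonal, with squared norms at most $1/t$. One patient's contribution to $\hat M$ is
\[
\omega_h\sum_k\nu_k\alpha_k\,\Phi_k'\otimes(\Phi_k-\Phi_{k-1})+\omega_h\sum_k\nu_k(\alpha_k-\beta_k)\,\Phi_k'\otimes\Phi_{k-1},
\]
where $x\otimes x'$ is the operator $f\mapsto x\ip{x'}f$. By orthogonality, the first sum has Hilbert--Schmidt norm at most one. The second has at most one nonzero term, because a patient leaves the risk set only once. Since $\omega_h\le2$, the contribution has norm at most 4. Similarly, the contribution to $\hat y$ has norm at most 2. The function $\Gamma_h(O;u,v)$ is a bilinear form in $(1,u)$ and $(1,v)$, with Hilbert--Schmidt norm at most 4.

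Let $\zeta$ be the sum of the norms of the differences between sample and population means, taken over the five $\hat M$, the five $\hat y$ and the three $\hat\Gamma_h$. Put $\kappa=1+n^{1/2}\zeta$. Each of these norms has mean at most $4n^{-1/2}$, by a variance calculation. Each changes by at most $8/n$ when one patient is replaced. The bounded differences inequality therefore shows that $\E\kappa^5$ is bounded by an absolute constant. The remaining bounds in this section hold for every sample.

\subsection{Error in the targets}

Since $\ip f{Mf}\ge0$, the maximum in \eqref{est} is at most $\zeta$. Hence
\begin{equation}\label{eps}
n^{-1/2}\le\hat\epsilon\le2\kappa n^{-1/2},\qquad \ip f{(\hat M+\hat\epsilon)f}\ge\tfrac12\hat\epsilon\|f\|^2 .
\end{equation}
In particular, $\hat M+\hat\epsilon$ is invertible. Fix $b\ge1$ and any $f$ with $\|f\|\le b$. Put $\delta=\hat f-f$ and
\[
N^2=|I(\delta)|_X^2+n^{-1/2}\|\delta\|^2,\qquad
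J=\ip\delta{(\hat M+\hat\epsilon)\delta}=-\ip\delta{\hat\psi(f)+\hat\epsilon f}.
\]
By \eqref{eps}, $n^{-1/2}\|\delta\|^2\le2J$. By Proposition~\ref{prop:energy},
\[
\tfrac14e^{-2L-1}|I(\delta)|_X^2\le\ip\delta{M\delta}\le J+\zeta\|\delta\|^2\le2\kappa J .
\]
Thus $N^2\le C_L\kappa J$. In the other direction, $\|\hat\psi(f)-(Mf-y)\|\le\zeta b$, so Proposition~\ref{prop:energy} gives
\[
J\le(1+L)|I(\delta)|_X\,d_X(f)+(\zeta+\hat\epsilon)b\|\delta\|\le C_L\kappa N\{d_X(f)+bn^{-1/4}\}.
\]
Therefore $N\le C_L\kappa^2\{d_X(f)+bn^{-1/4}\}$.

Let $\hat e=1+I(\hat f)-X$. Apply the triangle inequality and the last part of Proposition~\ref{prop:energy}, and take the infimum over $f$ and $b$. Assumption~\ref{a:pos} gives $d_X(0)\le Le^L$, so truncating the infimum at one changes it by at most a factor $C_L$. With $r=r_n(\eta_P)$, we obtain
\begin{equation}\label{oracle}
|\hat e|_X+n^{-1/4}(1+\|\hat f\|)\le C_L\kappa^2r .
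\end{equation}
This bounds the third term in the theorem.

\subsection{Error in the treatment effects}

Let $\Gamma_h(u,v)=\E\Gamma_h(O;u,v)$. Assumption~\ref{a:dup} with $k=t_0+1$, together with \eqref{chain}, gives
\[
\Gamma_h(u,v)=\int p_{ht_0}\{1+I_{t_0}(u)\}\{1+I_t(v)\}\,dF_h .
\]
Since $p_{ht_0}U_{ht_0}=1$,
\begin{equation}\label{expand}
\Gamma_h(\hat u_h,\hat v_g)-\theta_{gh}=\int\big(p_{ht_0}V_{gt}\,\hat e^U_{t_0}+\hat e^V_t+p_{ht_0}\,\hat e^U_{t_0}\hat e^V_t\big)\,dF_h .
\end{equation}
For $h=g$ or $h=*$, we have $\|\hat e_t^V\|_{L^2(F_h)}\le L^{1/2}|\hat e^V|_{V_g}$. By \eqref{oracle}, the two linear terms in \eqref{expand} are at most $C_L\kappa^2r$, and the product term is at most $C_L\kappa^4r^2$. Moreover,
\begin{equation}\label{samp}
|(\hat\Gamma_h-\Gamma_h)(\hat u_h,\hat v_g)|\le\zeta(1+\|\hat u_h\|)(1+\|\hat v_g\|)\le C_L\kappa^5r^2 .
\end{equation}
Since $r\le1$, it follows that $|\hat\theta_{gh}-\theta_{gh}|\le C_L\kappa^5r$. Taking expectations proves the first claim.

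For the second claim, use the identity
\[
\hat R_S-R_S=\{(1-R_S)(\hat\Delta-\Delta)-(\hat\Delta_S-\Delta_S)\}/\hat\Delta
\]
on the event $|\hat\Delta-\Delta|\le|\Delta|/2$. By Markov's inequality, the complement has probability at most $C_Lr/|\Delta|$.

\section{Lower Bound: Proof of Theorem \ref{thm:lower}}\label{app:lower}

The idea is to apply the construction of Section~\ref{sec:one} to a component of the marker that varies little relative to the error.

\subsection{Construction}

Put $\Lambda=2\lambda^{-1/2}\ge2$. By Assumption~\ref{a:ker}, any function on the four sequences that is bounded by $x$ has an interpolant in $\H_k$, $k\ge2$, of norm at most $\Lambda x$. Let
\[
a=\frac1{56\Lambda},\qquad a'\in\{0,a\},\qquad \sigma=c_0n^{-1/4},\qquad e=c_1r_n(\eta),
\]
where $c_0\le1/4$ is chosen below and $c_1=\min\{a,c_0/(14\Lambda)\}$.

There is no censoring, and the marker is constant except at time 1. Given $G=g$, let $B$ and $B_2$ be independent signs, each with mean $1/2-g$. With $x_k=(k-1)/(t-1)$ for $1\le k\le t$, let
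\[
\P(T>k\mid G,B,B_2)=1-x_k\rho,\qquad \rho=2a+a'B_2+eB\in[0,4a].
\]
Let $\tilde B$ equal $B$ with probability $3/4$, independently of everything else.

Under $P$, the true marker is $S_1=(\sigma B,B_2)$. Under $P'$, it is $S_1=(2\sigma\tilde B,B_2)$. The mechanism is the same under both. Each reading reports the second coordinate exactly, together with an independently drawn sign whose mean is the first coordinate. We identify the four possible readings with the four sequences of Assumption~\ref{a:ker}.

Both distributions have $\Delta=a'+e$. Under $P$, the hazards do not depend on $G$, so $R_S=1$. Under $P'$, by \eqref{atten}, the risks in the two arms differ by $4e/5$ at every marker value, so $\Delta_S=4e/5$. Taking $a'=a$ gives $\Delta\ge a$ and $R_S\in[0,1]$. Taking $a'=0$ gives $R_S=1/5$. We can therefore use $c=4c_1/5$.

\subsection{Closeness of the observed data}

The vector $(G,B_2,T)$ has the same law under $P$ and $P'$. Given this vector, the $m$ reported signs $w_1,\ldots,w_m$ have probabilities
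\[
2^{-m}\E\Big\{\prod_j(1+\sigma Bw_j)\,\Big|\,G,B_2,T\Big\}\quad\text{and}\quad
2^{-m}\E\Big\{\prod_j(1+2\sigma\tilde Bw_j)\,\Big|\,G,B_2,T\Big\},
\]
respectively. The terms of order zero and one in $\sigma$ agree, because $2\E(\tilde B\mid G,B,B_2,T)=B$. The probabilities thus differ by at most a constant times $\sigma^2$, and both are at least $4^{-m}$. The $\chi^2$ divergence for one patient is therefore at most $C_m\sigma^4$, where $C_m$ depends only on $m$. Choose $c_0$ so that $C_mc_0^4\le\log2$. The divergence for the sample is then at most $(1+C_m\sigma^4)^n-1\le1$, and the total variation distance is at most $1/2$.

\subsection{Membership in the class}

Assumption~\ref{a:dup} holds by construction. Nobody leaves at time 1, so $F_*=(F_0+F_1)/2$ and $dF_*/dF_g\le5$. The probability of remaining at risk at any step is at least $1-\{3(t-1)\}^{-1}\ge e^{-1/t}$. Hence Assumption~\ref{a:pos} holds.

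Under either distribution, every target has the form $X_k=(1-x_k\rho_h)^{\pm1}$, where $\rho_h=\E_h(\rho\mid S_1)$ is within $e$ of $2a+a'B_2$. The increment $t(X_k-X_{k-1})$ is zero for $k=1$. For $k\ge2$, it is
\[
-\frac t{t-1}\,\rho_h\qquad\text{or}\qquad\frac t{t-1}\,\frac{\rho_h}{(1-x_k\rho_h)(1-x_{k-1}\rho_h)} .
\]
As functions of $\rho_h\in[0,1/4]$, both expressions vanish at zero and are Lipschitz with constant 7.

Write the first coordinate of $S_1$ as $\sigma^\circ B^\circ$, where $\sigma^\circ\in\{\sigma,2\sigma\}$ and $B^\circ$ is a sign. The increment then equals $\gamma_k(B_2)+\gamma_k'(B_2)B^\circ$, with $|\gamma_k|\le28a$ and $|\gamma_k'|\le7e$. Given $b\ge1$, let $\vartheta=\min\{1,b\sigma/(14\Lambda e)\}$. Take $f_1=0$, and for $k\ge2$ let $f_k$ interpolate
\[
\gamma_k(B_2)+\vartheta\,\gamma_k'(B_2)\,w/\sigma^\circ,
\]
where $w$ is the reported sign. Then $\|f\|\le\Lambda(28a+7\vartheta e/\sigma)\le b$. Also $Qf_k=\gamma_k+\vartheta\gamma_k'B^\circ$, so
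\[
d_X(f)\le7(1-\vartheta)e=\Big(7e-\frac{b\sigma}{2\Lambda}\Big)_+
\le\Big(7c_1\{\eta(b)+bn^{-1/4}\}-\frac{c_0bn^{-1/4}}{2\Lambda}\Big)_+\le\eta(b).
\]
Hence $P$ and $P'$ belong to $\mathcal P(L,\eta)$.

\section{Asymptotic Normality: Proof of Theorem \ref{thm:rootn}}\label{app:rootn}

For each target, let $\delta=\hat f-f_X$, so that $\hat e=I(\delta)$ and $Mf_X=y$. We have $r\le bn^{-1/4}$, and \eqref{oracle} gives $1+\|\hat f\|\le C_L\kappa^2b$. Since $\hat\psi(\hat f)=-\hat\epsilon\hat f$,
\begin{equation}\label{resid}
\|M\delta\|=\|M\hat f-y\|\le(\zeta+\hat\epsilon)(1+\|\hat f\|)\le C_L\kappa^3bn^{-1/2}.
\end{equation}
Each linear term in \eqref{expand} has the form $\ip\ell\delta=\ip q{M\delta}$. The product term and \eqref{samp} are at most $C_L\kappa^5b^2n^{-1/2}$. Taking expectations proves (i). We prove (ii) in three steps.

\emph{Step 1: convergence of $\hat f$.} If $Mf=0$, Proposition~\ref{prop:energy} gives $I(f)=0$, so $f=0$ by uniqueness. Thus $M$ is one-to-one and $M^*$ has dense range. Since $\|\delta\|=O_p(1)$ and $\|M\delta\|=o_p(1)$, it follows that $\ip\delta x=o_p(1)$ for each fixed $x$. The inequality $n^{-1/2}\|\delta\|^2\le2J$, with $f=f_X$, yields
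\[
\|\delta\|^2\le2|\ip\delta{n^{1/2}\hat\psi(f_X)}|+4\kappa|\ip\delta{f_X}| .
\]
The last term is $o_p(1)$. Let $\Pi_j$ project onto the first $j$ vectors of an orthonormal basis. For fixed $j$, we have $\ip{\Pi_j\delta}{n^{1/2}\hat\psi(f_X)}=o_p(1)$. Because $\psi(O;f_X)$ has mean zero,
\[
\E\|(1-\Pi_j)n^{1/2}\hat\psi(f_X)\|^2=\E\|(1-\Pi_j)\psi(O;f_X)\|^2,
\]
which does not depend on $n$ and tends to zero as $j\to\infty$. Hence $\|\delta\|=o_p(1)$. Proposition~\ref{prop:energy} and \eqref{resid} now give $|I(\delta)|_X^2=o_p(n^{-1/2})$.

\emph{Step 2: convergence of $\hat q$.} The vector $\ell$ is a gradient of $\Gamma_h$ at $(u_h,v_g)$. Since $|I_k(f)|\le\|f\|$, Step 1 gives
\[
\|\hat\ell-\ell\|\le O_p(\zeta)+C_L\max_X|I(\delta)|_X=o_p(n^{-1/4}).
\]
Put $\epsilon'=\hat\epsilon+n^{-1/4}$ and $H=\epsilon'(\hat M^*+\epsilon')^{-1}$. By \eqref{eps}, $\|H\|\le2$. We have
\[
\hat q-q=H(\hat\ell-\hat M^*q)/\epsilon'-Hq ,
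\]
and the first term is $o_p(1)$. For fixed $x$, the identity $H\hat M^*=\epsilon'(1-H)$ gives $\|HM^*x\|\le(3\epsilon'+2\zeta)\|x\|=o_p(1)$. The range of $M^*$ is dense, so $Hq=o_p(1)$ as well.

\emph{Step 3: expansion.} By \eqref{expand} and Step 1,
\[
\hat\theta_{gh}-\theta_{gh}=(\hat\Gamma_h-\Gamma_h)(u_h,v_g)+\ip{q^U}{M^U\delta^U}+\ip{q^V}{M^V\delta^V}+o_p(n^{-1/2}).
\]
Also $\hat\psi(\hat f)=\hat\psi(f_X)+M\delta+o_p(n^{-1/2})$, which is $O_p(n^{-1/2})$. By Step 2,
\[
\ip{\hat q}{\hat\psi(\hat f)}=\ip q{\hat\psi(f_X)}+\ip q{M\delta}+o_p(n^{-1/2}).
\]
Subtracting this for both targets gives the stated expansion. Finally, $\phi_{gh}$ is a polynomial in $(u_h,v_g,q^U,q^V,\theta_{gh})$ whose coefficients are bounded uniformly in $O$. Its estimate therefore converges uniformly in $O$, in probability, and the sample covariance is consistent.

\section{Examples: Proof of Proposition \ref{prop:ex}}\label{app:ex}

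If $\int|\gamma|^2/\varsigma_k<\infty$, then the real and imaginary parts of $f(w)=\int e^{i\xi^\top w}\gamma(\xi)\,d\xi$ lie in $\H_k$, each with squared norm at most this integral. In particular, a finite signed measure that annihilates $\H_k$ has zero Fourier transform and is zero. Under additive error,
\[
Qf(s)=\int e^{i\xi^\top s}\chi_k(\xi)\gamma(\xi)\,d\xi .
\]

(a) Let $\varphi(\bar s_{k-1})\in L^2(F_h)$ be orthogonal to every $Qf$, and put $\hat\varphi(\xi)=\int e^{i\xi^\top s}\varphi\,dF_h$. Letting $\gamma$ range over bounded, compactly supported functions shows that $\chi_k\hat\varphi=0$. Thus $\hat\varphi$ vanishes on a dense set, and by continuity it vanishes everywhere. Hence $\varphi=0$, and the functions $Qf$ are dense among square-integrable functions of $\bar s_{k-1}$.

(b) Apply the construction above to $\gamma/\chi_k$ and take real parts.

(c) By linear independence, no nontrivial combination of the distributions $Q_{k-1}(\cdot\mid\bar s_{k-1})$ annihilates $\H_k$. The map $f_k\mapsto Qf_k$ is therefore onto the functions of $\bar s_{k-1}$, and $f_X$ exists. Each $M$ has finite rank, so the range of $M^*$ is the orthogonal complement of the null space of $M$. If $Mf=0$, then $I(f)=0$ almost surely in the target's population, by Proposition~\ref{prop:energy}. Since $F_*\ll F_g$, this gives $\ip\ell f=0$. Hence $\ell$ lies in the range of $M^*$.

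For the H\"older case, take a Schwartz function whose Fourier transform has compact support and equals one near zero, and convolve each increment with it at scale $1/\Omega$. The uniform approximation error is $O(\Omega^{-s})$. For Gaussian errors and kernels, the construction in (b) represents the approximation with norm $O(e^{C\Omega^2})$ for some constant $C$. Thus $\eta_P(b)=O\{(\log b)^{-s/2}\}$, and taking $b=n^{1/8}$ gives the stated order.

\end{document}
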